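# Stability Regions of Products of Two Random Matrices in the (max,+) Algebra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $x(n+1)=M(n)\otimes x(n)$, where the product is that of the (max,+) algebra and the $M(n)$ are i.i.d. with two values $A$ and $B$, both with finite entries. The system is stable if all trajectories converge, up to additive constants, to one stationary regime. It couples if they reach this regime in finite time. We let $A$ and $B$ depend affinely on $t\in[0,1]^m$, and determine which sets can be the stability region and the coupling region when the size of the matrices is free. The first is an arbitrary $G_\delta$ set. The second is an arbitrary subset of the first which is a countable union of polytopes with coefficients in a finitely generated group. There is a pair with entries in $\mathbb Z+t\mathbb Z$ which is stable exactly when $t\in[0,1]$ is transcendental. For a suitable fixed size and entries in $\mathbb Z[\sqrt2]$, stability is $\Pi^0_2$-complete and coupling is $\Sigma^0_1$-complete. For rational entries, the two properties are known to coincide and to be decidable.

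## 1 Introduction

The subject of this paper is the recursion
$$x_i(n+1)=\max_j\,\big(M_{ij}(n)+x_j(n)\big),\qquad x(0)=x_0\in\mathbb R^k,\tag{1}$$
where each $M(n)$ is drawn independently from two real $k\times k$ matrices $A$ and $B$. It describes the daters of an event graph, or of a task graph, with two modes of operation [2]. Waiting times and idle times are differences of daters, so one wants to know whether these differences forget $x_0$. If they do so asymptotically, the system is *stable*. If they do so in finite time, it *couples*.

Mairesse [11] gave a criterion for each property. The system couples when some product of $A$ and $B$ has rank 1, and it is stable when products come arbitrarily close to rank 1. He proved that the two properties coincide for finitely many rational matrices. He separated them by two examples, one with dependent matrices and one with infinitely many matrices [11, Th. 7.1, Ex. 7.2 and 7.3].

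In applications the entries are sums of a few durations, so they are affine functions of a few parameters. We ask the following question.

> *Which sets of parameters can be the stability region, and which can be the coupling region?*

Earlier results suggest simple sets. For one matrix, the answer is read on the critical graph and is given by finitely many linear conditions. Merlet [12, Th. 3.3] showed that the pairs which do not couple lie in a finite union of hyperplanes. His theorem does not describe what happens inside these hyperplanes, where a model with identical components may lie entirely. Guillon, Izhakian, Mairesse & Merlet [7] gave a polynomial test for the opposite extreme, where all limits of products have full rank. Daviaud, Guillon & Merlet [4] showed that coupling is decidable for finite rational entries. They also proved that the related ultimate rank is uncomputable when $-\infty$ entries are allowed, using reducible matrices.

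We show that the two regions obey no constraint beyond those which follow at once from the criteria of [11]. All the matrices below have finite entries.

- Every $G_\delta$ subset of $[0,1]^m$ is a stability region, with a size $k$ depending only on $m$. A disc, a Cantor set and the Mandelbrot set are examples. We characterize the pairs of regions which occur together, the size being free (Theorems 5.11 and 6.2).
- The limit diameter of the set of reachable states can be any nonnegative upper semicontinuous function of the parameter (Theorem 5.10). In a fixed size, a stable system can converge arbitrarily slowly (Corollary 5.12).
- With integer coefficients, and away from rational parameters, the stability regions are exactly the effective $G_\delta$ sets. The set of transcendental numbers is one of them (Corollary 5.7 and Theorem 6.1).
- In a fixed size and over $\mathbb Z[\sqrt2]$, coupling is undecidable. Stability is undecidable even with an oracle for the halting problem (Corollary 5.8).

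The sizes come from the encoding of a counter machine, and we do not estimate them.

The proof borrows several ideas. Encoding computations in (max,+) automata goes back to Krob [10], and counter machines are used for this in [1, 4]. Those encodings store integers in unbounded differences of coordinates. With finite entries, all such differences are bounded. We store a counter $j$ as $2^{-j}$, as is done for hybrid automata [8]. Miller [13] showed that irrational constants make timed automata undecidable, and Henzinger & Raskin [9] studied simulations which tolerate perturbations. Gamarnik [5] proved the undecidability of a different kind of stability, the positive recurrence of constrained random walks.

Two further ingredients are needed here. Stability is a property of limits of products, so an almost correct computation must not pass for a correct one. We arrange that a correct computation earns a small reward, which can be collected repeatedly, while a false one pays at least as much as it earns. We then turn the value of an automaton into the distance to rank 1 of a product of two finite matrices.

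Section 2 presents an example of size 4. Sections 3 and 4 collect the tools. Section 5 contains the realization theorems and Section 6 their converses. Section 7 relaxes the independence assumption. The main construction is carried out in the Appendix.

## 2 A Motivating Model

Four processors work in two symmetric pairs. The durations inside the second pair depend on a random load $\sigma$:
$$M=\begin{pmatrix}0&-1&-8&-7\\-1&0&-7&-8\\0&-1&\sigma&\sigma-1\\-1&0&\sigma-1&\sigma\end{pmatrix}.\tag{2}$$
The matrix $A$ corresponds to $\sigma=-2t$, with $0<t\le1$, and $B$ corresponds to $\sigma=2$. Adding 8 to every entry makes the durations nonnegative and does not change the differences $x_i(n)-x_j(n)$.

Example 5.3 will show the following.

- If $t$ is rational with an even denominator, the system couples.
- If $t$ is rational with an odd denominator, it is not stable.
- If $t$ is irrational, it is stable and does not couple.

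Each behaviour occurs on a dense set, so finitely many linear conditions cannot describe the regions.

## 3 (max,+) Algebra

We write $\oplus$ for max, $\otimes$ for $+$, and $\varepsilon=-\infty$. Products involving matrices are (max,+) products. All other arithmetic is the usual one.

The projective space $\mathbb{PR}^k$ is $\mathbb R^k$ modulo constant vectors, and $\pi$ is the projection. The projective distance is
$$d(u,v)=\max_i(u_i-v_i)-\min_i(u_i-v_i).$$
A matrix $W$ with finite entries, square or not, does not increase $d$ (see [11, Prop. 3.8]). Its projective diameter is $\mathsf D(W)=\sup_{u,v}d(Wu,Wv)$.

**Lemma 3.1.** *We have*
$$\mathsf D(W)=\max_{j,j'}d(W_{\cdot j},W_{\cdot j'})=\max_{i,i',j,j'}\big(W_{ij}+W_{i'j'}-W_{ij'}-W_{i'j}\big).\tag{3}$$
*The diameter of a submatrix is at most that of the matrix. The diameter of a product is at most that of each factor.*

*Proof.* If $j$ attains the maximum in $(Wu)_i$, then $(Wu)_i-(Wu)_{i'}\le W_{ij}-W_{i'j}$. Likewise $(Wv)_{i'}-(Wv)_i\le W_{i'j'}-W_{ij'}$ for some $j'$. Adding gives the upper bound in (3). It is attained by vectors $u,v$ which each have one very large coordinate. The claim on submatrices follows from (3). The claim on products follows from the definition and from nonexpansiveness. ∎

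In particular, $\mathsf D(W)=0$ means that $W$ has rank 1.

The graph of a square matrix $G$ has an arc of weight $G_{ij}$ from $j$ to $i$. We need one case of the spectral theorem of [3]. It is stated in this form in [12, Prop. 4.2].

**Theorem 3.2.** *Let $G\in\mathbb R^{k\times k}$ have no circuit of positive weight. Suppose that its elementary circuits of weight 0 are exactly the loops at the nodes of a nonempty set $h$. Set $G^+=\bigoplus_{n\ge1}G^n$. Then $(G^N)_{ij}=\bigoplus_{l\in h}G^+_{il}\otimes G^+_{lj}$ for all large $N$.*

Since $G^+_{ll}=0$ on $h$ and $G^+G^+\le G^+$, the matrices $G^N$ and $G^+$ have the same columns and rows indexed by $h$. Let $P$ consist of these columns and $Q$ of these rows. Then $G^N=PQ$. For any $W$, Lemma 3.1 gives
$$(G^NWG^N)_{hh}=QWP,\qquad \mathsf D(G^NWG^N)=\mathsf D(QWP).\tag{4}$$

Our matrices will be made of blocks
$$\langle p,q\rangle=\begin{pmatrix}p&q\\q&p\end{pmatrix},\qquad p,q\in\mathbb R\cup\{\varepsilon\}.$$
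These form a commutative semiring, the algebra of pairs of [2, §3.4]. Example 7.3 of [11] is a random product of such blocks. We identify a number $p$ with $\langle p,\varepsilon\rangle$. The *height* $\max(p,q)$ is additive under products. For finite $p$ and $q$ we have $\mathsf D\langle p,q\rangle=2|p-q|$.

For $\gamma\ge0$, set
$$\mathcal K_\gamma=\{\langle p,q\rangle: p\ge q+\gamma\}.$$
This set is closed under $\oplus$. It is closed under products because
$$\langle p,q\rangle\langle p',q'\rangle=\langle\max(p+p',q+q'),\ \max(p+q',q+p')\rangle.$$

## 4 Automata and Counter Machines

An *integer form* is an affine function with integer coefficients, the constant term included.

**Definition 4.1.** An *automaton* is a finite directed graph whose arcs carry a letter and a weight, with at most one arc for each origin, letter and end. Some states are initial. Some are final and have a final weight. All weights are integer forms in $t\in[0,1]^m$.

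The *value* $c_t(w)$ of a word $w$ is the largest weight of a path labelled $w$ from an initial state to a final state, the final weight included. The word is *$L$-bounded at $t$* if every path labelled by a factor of $w$, whatever its endpoints, has weight at most $L$.

A disjoint union of automata computes the maximum of their values.

**Definition 4.2.** A *counter machine* is a finite directed graph with an initial node and a halting node. It acts on $\nu$ counters, initially zero. Each arc carries one of the following instructions:

- increment a counter;
- decrement a counter, which is legal only if the counter is positive;
- check a counter, which is legal only if the counter is zero;
- print a symbol.

**Theorem 4.3 (Minsky [14]).** *Every recursively enumerable language is the set of words printed by some counter machine along its legal paths from the initial node to the halting node.*

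This is the usual universality of counter machines. The machine prints an arbitrary word while storing its code in a counter. It then runs a program which halts exactly on the codes of the language.

## 5 Presentation of the Results

Let $(M(n))_{n\in\mathbb Z}$ be i.i.d., equal to $A$ or $B$, each with positive probability. Let $\theta$ be the shift. A *pattern* is a nonempty product of copies of $A$ and $B$. A *stationary regime* is a random variable $Z$ in $\mathbb{PR}^k$ with $Z\circ\theta=M(0)Z$ a.s.

**Definition 5.1.** The pair $(A,B)$ is *stable* if there is a stationary regime $Z$ such that $d(x(n,x_0),Z\circ\theta^n)\to0$ a.s. for every $x_0$. It *couples* if this distance is a.s. zero for large $n$. Its *residual diameter* is
$$\delta=\inf\{\mathsf D(W): W\text{ is a pattern}\}.$$

Multiplying all entries by a positive constant multiplies every $\mathsf D(W)$ by this constant. We call this rescaling.

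### 5.1 Results from Mairesse [11]

The next statement is the case of [11, Th. 7.4 and 7.5] that we need. We include the short proof available in this case.

**Theorem 5.2.** *We have $\mathsf D(M(n-1)\cdots M(0))\to\delta$ a.s. The pair is stable if and only if $\delta=0$, and the stationary regime is then unique. The pair couples if and only if $\mathsf D(W)=0$ for some pattern $W$.*

*Proof.* Every pattern occurs a.s. as a factor in the future and in the past. By Lemma 3.1, the diameters of $M(n-1)\cdots M(0)$ and of $M(-1)\cdots M(-n)$ decrease to $\delta$. They eventually vanish if some pattern has rank 1.

If $\delta=0$, the sequence $\pi(M(-1)\cdots M(-n)x_0)$ is Cauchy, and its limit $Z$ is a stationary regime. Any other regime is within $\mathsf D(M(-1)\cdots M(-n))$ of $Z$ for all $n$, so it equals $Z$. Moreover
$$d(x(n,x_0),Z\circ\theta^n)\le \mathsf D(M(n-1)\cdots M(0)).$$
This proves that both conditions are sufficient.

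If the $j$-th coordinate of $x_0$ is large enough compared with the others, then $x(n,x_0)$ is projectively the $j$-th column of $M(n-1)\cdots M(0)$ for all $n\ge1$. Necessity now follows from (3). ∎

**Example 5.3 (the model of Section 2).** Set $E=\langle0,-1\rangle$ and $F=\langle-1,0\rangle$, so that $E^2=F^2=E$ and $EF=F$. The matrix (2) is
$$\begin{pmatrix}E&(-7)\otimes F\\E&\sigma\otimes E\end{pmatrix}.$$
Let $\Gamma=\mathbb Z+t\mathbb Z$. The entry $(i,j)$ of $A$ and of $B$ lies in $i-j+2\Gamma$, and products inherit this property. So the upper left block of a pattern $W$ is $\langle p,q\rangle$ with $p-q\in1+2\Gamma$, and $\mathsf D(W)\ge2|p-q|$. Coupling therefore requires $\frac12\in\Gamma$. If $t$ has an odd denominator $r$, we also get $\delta\ge2/r$.

For the other direction, take $i,j\in\mathbb N$ with $g=i-jt\in[3,\frac72]$. We order $i$ steps $+1$ and $j$ steps $-t$ so that all partial sums lie in $[0,g]$. To do so, take a step $-t$ whenever one remains and the current sum is at least 1, and a step $+1$ otherwise. Let $W$ be the corresponding product of $B$'s and $A$'s.

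Along any factor of $A^NWA^N$, the values of $\sigma$ add up to at most $2g$, with equality along $W$. A round trip through the second block thus has weight at most $(2g-7)\otimes F$, and this weight is attained. Since $2g\le 7$, the upper left block of $A^NWA^N$ is
$$E\oplus(2g-7)\otimes F=\langle0,2g-7\rangle.$$
Theorem 3.2 applies to $A$ with $h=\{1,2\}$. By (4), this pattern has diameter $14-4g$ for large $N$.

The numbers $i-jt$ are dense in $\mathbb R$ if $t$ is irrational. They fill $\frac1r\mathbb Z$ if $t$ has denominator $r$. This proves the three claims of Section 2, with $\delta=2/r$ when $r$ is odd.

### 5.2 Integer families

An *affine family* is a pair $(A(t),B(t))$, $t\in[0,1]^m$, whose entries are real affine functions of $t$. It is an *integer family* if the entries are integer forms. We write $\delta(t)$ for the residual diameter, $\mathcal S$ for the stability region and $\mathcal C$ for the coupling region.

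**Definition 5.4.** A *test* is a function $g=\max(0,\ell_1,\dots,\ell_r)$, where the $\ell_i$ are integer forms. A sequence of tests is *computable* if an algorithm produces their lists of forms.

All our realization results come from the following theorem.

**Theorem 5.5.** *Let $(g_n)$ be a computable sequence of tests in $m$ variables, and set $\gamma(t)=\min(1,\inf_ng_n(t))$. There is an integer family with the following properties for all $t\in[0,1]^m$.*

1. *We have $\delta(t)\ge2\gamma(t)$. If $t\in\mathcal C$, then $g_n(t)=0$ for some $n$.*
2. *If $t\notin\mathbb Q^m$, then $\delta(t)=2\gamma(t)$, and $t\in\mathcal C$ if and only if $g_n(t)=0$ for some $n$.*
3. *If $\gamma(t)>0$, there is a continuum of stationary regimes with mutually singular distributions.*

The proof occupies the Appendix. To apply the theorem, we need to know which functions are infima of tests.

**Lemma 5.6.** *Let $f:[0,1]^m\to[0,1]$ be upper semicontinuous, and let $\mathcal T(f)$ be the set of tests $g$ with $g>f$ on $[0,1]^m$. Then $\inf_{g\in\mathcal T(f)}g(s)=f(s)$ for every $s\in[0,1]^m\setminus\mathbb Q^m$.*

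*Proof.* The values of the integer forms at $s$ are dense in $\mathbb R$. Choose such a form $\ell$ with $\ell(s)$ slightly larger than $f(s)$. By semicontinuity, $\ell>f$ on some neighbourhood $\{\|t-s\|_\infty<\rho\}$. Take an integer $N>2/\rho$ and set
$$g(t)=\max\Big(0,\ \ell(t),\ \max_i\big(Nt_i-\lceil Ns_i\rceil\big),\ \max_i\big(\lfloor Ns_i\rfloor-Nt_i\big)\Big).$$
Outside the neighbourhood we have $g>N\rho-1>1$. Hence $g\in\mathcal T(f)$, and $g(s)=\ell(s)$. ∎

Every $G_\delta$ subset $S$ of the cube can be written $\bigcap_{j\ge1}U_j$, where the $U_j$ are relatively open and decreasing, and $U_1=[0,1]^m$. The function
$$f_S(t)=\inf\{1/j: t\in U_j\}\tag{5}$$
is upper semicontinuous and vanishes exactly on $S$. We call $S$ an *effective* $G_\delta$ set if the $U_j$ can be chosen so that one algorithm enumerates, for each $j$, relatively open rational boxes with union $U_j$.

**Corollary 5.7.** *Every effective $G_\delta$ set $S\subset[0,1]^m\setminus\mathbb Q^m$ is the stability region of an integer family. In particular, there are integer matrices $A_0,A_1,B_0,B_1$ such that, for $t\in[0,1]$, the pair $(A_0+tA_1,B_0+tB_1)$ is stable if and only if $t$ is transcendental.*

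*Proof.* A test $g$ belongs to $\mathcal T(f_S)$ if and only if the open sets $R\cap\{g>1/j\}$ cover the cube, where $j\ge 1$ and $R$ runs over the boxes of $U_j$. By compactness, finitely many of them then cover it. Whether a given finite collection does so is a decidable question on rational linear inequalities. So $\mathcal T(f_S)$ can be listed as a computable sequence.

Apply Theorem 5.5 to this sequence. Outside $S$ we have $\delta\ge2f_S>0$. On $S$ we have $\delta=0$ by Lemma 5.6.

The transcendental numbers form an effective $G_\delta$ set, since they are defined by the conditions $p(t)\ne0$ for the nonzero integer polynomials $p$. ∎

**Corollary 5.8.** *There is a size $k$ such that, for pairs of $k\times k$ matrices with entries in $\mathbb Z[\sqrt2]$, coupling is $\Sigma^0_1$-complete and stability is $\Pi^0_2$-complete.*

*Proof.* Diameters of patterns can be computed exactly, so Theorem 5.2 places the two problems in these classes.

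Let $(E_e)_{e\ge1}$ be the standard enumeration of the recursively enumerable subsets of $\mathbb N$. Set $\alpha=\sqrt2-1$. For $n\ge1$, let $\ell_n$ be the integer form with $\ell_n(\alpha)=\alpha^n$, and let $\ell_0=0$. Apply Theorem 5.5 to the tests
$$g_{e,n}(t_1,t_2)=\max\big(0,\ 2e|et_1-1|,\ \ell_n(t_2)\big),\qquad n\in E_e.$$
If $e'\ne e$, then $2e'|e'/e-1|\ge1$. So only the tests $g_{e,n}$ matter at the point $(1/e,\alpha)$.

At this point the pair couples if and only if $0\in E_e$. It is stable if and only if $0\in E_e$ or $E_e$ is infinite. The first condition is $\Sigma^0_1$-complete. The second is $\Pi^0_2$-hard, because infiniteness is [15], and $E_e$ may be replaced by $E_e+1$. Rescaling by $e$ puts the entries in $\mathbb Z[\sqrt2]$. ∎

**Remark.** The stability criterion of [11] has the form "for every $\eta>0$ there is a pattern of diameter less than $\eta$". By Corollary 5.8, no effective criterion can avoid this alternation of quantifiers.

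### 5.3 General families

One real coefficient removes the computability assumption.

**Lemma 5.9.** *For each $m$ there is an integer family in $m+1$ variables with the following property. For every sequence of tests in $m$ variables, there is $\omega\in[0,1]$ such that $t\mapsto(A(t,\omega),B(t,\omega))$ satisfies conclusions 1–3 of Theorem 5.5.*

*Proof.* Let $(h_n)_{n\ge1}$ be a computable list of all tests in $m$ variables. Apply Theorem 5.5 to the tests
$$\max\big(h_n(t),\ 2-2v,\ 2v-3\big),\qquad v=3^n\omega-3j,\quad n\ge1,\ j\in\mathbb Z.$$
Let $I$ be the set of indices of the tests in the given sequence, and take $\omega=\sum_{n\in I}3^{-n}$. Modulo 3, the number $3^n\omega$ lies in $[1,\frac32]$ if $n\in I$, and in $[0,\frac12]$ otherwise.

For each $n\in I$, there is therefore one $j$ for which the test above equals $h_n(t)$. In all other cases the test is at least 1, so it affects neither $\gamma$ nor the existence of a zero. ∎

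**Theorem 5.10.** *For each $m$ there is a size $k$ such that every upper semicontinuous function $f:[0,1]^m\to[0,\infty)$ is the residual diameter of an affine family of size $k$ with $\mathcal C=\emptyset$.*

*Proof.* The function is bounded, so by rescaling we may assume $f\le1$. View $f$ as a function of $m+1$ variables which does not depend on the last one. Apply Lemma 5.9 to $\mathcal T(f)$, and fix the last variable at an irrational $\alpha\in(0,1)$. Lemma 5.6 gives $\delta=2f$. No test of $\mathcal T(f)$ vanishes, so $\mathcal C=\emptyset$. Finally, rescale by $\frac12$. ∎

Let $\Gamma$ be a subgroup of $\mathbb R$. A *$\Gamma$-polytope* is a subset of $[0,1]^m$ defined by finitely many weak affine inequalities whose coefficients and constant terms lie in $\Gamma$.

**Theorem 5.11.** *Let $S\subset[0,1]^m$ be a $G_\delta$ set. Let $C\subset S$ be a countable, possibly empty, union of $\Gamma$-polytopes, where $\Gamma$ has $r$ generators. There is an affine family, of size depending only on $m$ and $r$, with $\mathcal S=S$ and $\mathcal C=C$. For each $t\notin S$, it has a continuum of stationary regimes with mutually singular distributions.*

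*Proof.* We may divide all inequalities by a common positive constant, and so assume that the generators $\beta_1,\dots,\beta_r$ lie in $[0,1]$. Fix an irrational $\alpha\in(0,1)$. The map
$$\tau(t)=\big(t,\ \alpha,\ (\beta_i)_i,\ (\beta_it_j)_{i,j}\big)\in[0,1]^{(m+1)(r+1)}$$
is affine, and none of its values is a rational point.

Write $C=\bigcup_n C_n$, where the $C_n$ are $\Gamma$-polytopes. Each $C_n$ is the zero set of $h_n\circ\tau$ for some test $h_n$. Write $S=\bigcap U_j$ as in (5). The function $h_n\circ\tau$ is positive on the compact set $[0,1]^m\setminus U_n$. After multiplying $h_n$ by a large integer, it is at least 1 there.

Apply Lemma 5.9 to the $h_n$ together with the tests of $\mathcal T(f_S)$, where $f_S$ is viewed as a function of all the variables. Compose the resulting family with $\tau$.

Some test vanishes at $\tau(t)$ exactly when $t\in C$. If $t\in S$, the infimum of the tests at $\tau(t)$ is zero by Lemma 5.6. Now suppose $t\notin U_j$ for some $j$. At $\tau(t)$:

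- the tests of $\mathcal T(f_S)$ exceed $f_S(t)>0$;
- the $h_n$ with $n\ge j$ are at least 1;
- the finitely many other $h_n$ are positive.

So the infimum is positive, and conclusions 1 and 3 apply. ∎

**Remark.** Taking $\Gamma=\mathbb Z$ allows $C$ to be any relatively open subset of the cube contained in $S$. The last assertion shows that, for these families, $S$ is also the region where the stationary regime is unique.

**Corollary 5.12.** *There is a size $k$ such that, for every positive sequence $\rho_n\to0$, some stable pair of size $k$ satisfies $\mathsf D(W)\ge\rho_n$ for every $n$ and every pattern $W$ of length $n$.*

*Proof.* Set $f(n^{-3})=\rho_n+1/n$, and $f=0$ elsewhere on $[0,1]$. This function is upper semicontinuous. The family given by Theorem 5.10 is stable at $t=0$.

By (3), there is a constant $c$ such that $t\mapsto\mathsf D(W(t))$ is $cn$-Lipschitz for all patterns of length $n$. Hence
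$$\mathsf D(W(0))\ge\rho_n+1/n-c/n^2,$$
which is at least $\rho_n$ for $n\ge c$. The finitely many shorter patterns have positive diameter, since $\mathcal C=\emptyset$. Rescaling by a large constant takes care of them. ∎

## 6 Converse Theorems

We now check that the hypotheses of Section 5 are necessary.

**Theorem 6.1.** *For every integer family there is a computable sequence of tests such that $\delta=\inf_n g_n$ and $\mathcal C=\bigcup_n\{g_n=0\}$. The sets $\mathcal S$ and $\mathcal S\setminus\mathbb Q^m$ are effective $G_\delta$ sets.*

**Theorem 6.2.** *For every affine family, $\delta$ is upper semicontinuous and $\mathcal S$ is a $G_\delta$ set. The region $\mathcal C\subset\mathcal S$ is a countable union of $\Gamma$-polytopes, where $\Gamma$ is the group generated by the coefficients of the family.*

*Proof of both theorems.* Each entry $W_{ij}(t)$ of a pattern is the maximum of finitely many path weights. These are affine functions with coefficients in $\Gamma$. Select one of them, $\ell_{ij}$, for each $(i,j)$, and set
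$$g=\max\Big(0,\ \max_{i,i',j,j'}\big(W_{ij}+W_{i'j'}-\ell_{ij'}-\ell_{i'j}\big)\Big).$$
This is a finite maximum of affine functions with coefficients in $\Gamma$. By (3), $\mathsf D(W(t))$ is the minimum of $g(t)$ over the finitely many selections.

List these functions, over all patterns, as $(g_n)$. Theorem 5.2 gives
$$\delta=\inf_ng_n,\qquad \mathcal C=\bigcup_n\{g_n=0\},\qquad\mathcal S=\bigcap_j\bigcup_n\{g_n<1/j\}.$$
For an integer family, the $g_n$ form a computable sequence of tests. Removing the rational points one at a time preserves effectiveness. ∎

Together, Theorems 5.11 and 6.2 characterize the pairs $(\mathcal C,\mathcal S)$.

## 7 Without Independence

Independence is used only to ensure that every finite word in $A$ and $B$ occurs a.s. in the past and in the future. All the results therefore hold, with the same matrices, for any stationary and ergodic sequence which gives positive probability to every finite word.

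We do not know the least size for which every $G_\delta$ subset of $[0,1]$ is a stability region.

## 8 Appendix

### 8.1 From a sequence of tests to an automaton

**Proposition 8.1.** *Let $(g_n)$ be a computable sequence of tests. There are an automaton and a constant $L$ such that the following holds for all $t\in[0,1]^m$.*

(a) *For every word $w$ there is $n$ with $c_t(w)\ge\min(1,g_n(t))$.*

(b) *If $t\notin\mathbb Q^m$ and $g_n(t)\le1$, there is a word $w$, $L$-bounded at $t$, with $c_t(w)=g_n(t)$.*

Let $X=\{\pm1,\pm t_1,\dots,\pm t_m\}$, viewed as a set of symbols. A word over $X$ *spells* the integer form which is the sum of its letters.

**Lemma 8.2.** *Fix $t\in[0,1]^m$. An integer form $\ell$ with $\ell(t)\le1$ has a spelling in which every factor has value at most 3 at $t$. If moreover $\ell(t)\ge0$, these values can also be taken at least $-3$.*

*Proof.* Write the required letters $\pm t_i$ one at a time. After each of them, add a letter $\pm1$ if this is needed to bring the current value back to $[0,1]$. During this stage all prefixes have values in $[-1,2]$.

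Then adjust the constant term by a run of letters $+1$ or a run of letters $-1$. The prefixes stay at most 2. They go below $-1$ only along a final decreasing run, and only if $\ell(t)<0$. ∎

**The machine.** Consider the words $[v_0][v_1]\cdots[v_r]$ in which $v_0,\dots,v_r$ spell the forms $0,\ell_1,\dots,\ell_r$ of one of the tests $g_n$. All spellings are allowed. This language is recursively enumerable, so it is printed by a machine with $\nu$ counters (Theorem 4.3).

Add a node $o$, an arc *start* from $o$ to the initial node, and an arc *stop* from the halting node to $o$. A *round* is a path $e_0e_1\cdots e_{J+1}$, where $e_0$ is start, $e_{J+1}$ is stop, and $e_1\cdots e_J$ is a path of the machine. The round is *legal* if this path is legal.

**The costs.** We use points $r=(r_0,\dots,r_\nu)\in\mathbb R^{\nu+1}$. For $i\ge1$, the value $r_i=2^{-j}$ means that counter $i$ contains $j$. The coordinate $r_0$ is a reward which is halved at each step.

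For an arc $e$ of the machine, define a map $\phi_e$ as follows. It halves $r_0$. It halves $r_i$ if $e$ increments counter $i$, and doubles $r_i$ if $e$ decrements it. It leaves the other coordinates unchanged. Let $\phi_{\rm start}$ be the constant map $(1,\dots,1)$.

Set $\chi_e(r)=r_i-\frac12$ if $e$ decrements counter $i$, and $\chi_e(r)=1-r_i$ if $e$ checks it. Set $\chi_e=0$ otherwise. The cost of going from $r$ to $r'$ along $e$ is
$$\kappa_e(r,r')=4\max\big(\|r'-\phi_e(r)\|_\infty,\ \chi_e(r)\big)\quad(e\ne{\rm stop}),\qquad \kappa_{\rm stop}(r,r')=-r_0.$$
Each $\kappa_e$ is the maximum of a finite set $\Lambda_e$ of integer forms in $(r,r')$. A round equipped with points $r^{-1},r^0,\dots,r^{J+1}$ has cost $\sum_j\kappa_{e_j}(r^{j-1},r^j)$. This cost does not depend on $r^{-1}$ or on $r^{J+1}$.

**Lemma 8.3.** *A legal round has negative cost for some choice of points in $[0,1]^{\nu+1}$. An illegal round has nonnegative cost for every choice of points in $\mathbb R^{\nu+1}$.*

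*Proof.* Set $\rho^0=(1,\dots,1)$ and $\rho^j=\phi_{e_j}(\rho^{j-1})$ for $1\le j\le J$. As long as the instructions are legal, these points encode the counters. For a legal round, they lie in $[0,1]^{\nu+1}$ and give the cost $-2^{-J}$.

Now take an illegal round with arbitrary points, and set
$$\eta=\tfrac14\sum_{j=0}^J\kappa_{e_j}(r^{j-1},r^j).$$
Every $\phi_e$ is 2-Lipschitz and does not expand the coordinate $r_0$. Hence
$$\|r^j-\rho^j\|_\infty\le2^j\eta\quad(0\le j\le J),\qquad r^J_0\le2^{-J}+\eta.$$
Let $e_j$ be the first illegal instruction. Then $\chi_{e_j}(\rho^{j-1})\ge\frac12$, whereas $\chi_{e_j}(r^{j-1})\le\eta$. Since $\chi_{e_j}$ is 1-Lipschitz,
$$\tfrac12\le(1+2^{j-1})\eta\le2^J\eta.$$
Thus $r_0^J\le3\eta$, and the cost $4\eta-r^J_0$ is nonnegative. ∎

**The automaton.** Its letters are the arcs $e$, including start and stop, and the *vector letters* $(\beta,i)\in X\times\{0,\dots,\nu\}$. The letter $(\beta,i)$ stands for the vector with $\beta$ in position $i$ and zeros elsewhere. Every word has a unique decomposition
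$$w=u_0e_1u_1\cdots e_qu_q,$$
where the $u_j$ are words of vector letters. Let $r^j$ be the sum of $u_j$, evaluated at $t$. The automaton is the disjoint union of three parts.

*The first part adds up the costs.* Let $\Lambda=\{0\}\cup\bigcup_e\Lambda_e$. Write each $\ell\in\Lambda$ as $\ell(r,r')=\ell^-(r)+\ell^+(r')+\ell^0$, with $\ell^\pm$ linear. The states are the pairs $(\ell,\ell')\in\Lambda^2$.

- A vector letter $v$ labels a loop at $(\ell,\ell')$, of weight $\ell^+(v)+(\ell')^-(v)$.
- A letter $e$ labels an arc from $(\ell,\ell')$ to $(\ell',\ell'')$, of weight $(\ell')^0$, whenever $\ell'\in\Lambda_e$.
- The states $(0,\ell')$ are initial. The states $(\ell,0)$ are final, with final weight 1.

A path labelled $w$ is a choice of $\ell_0,\dots,\ell_{q+1}$ with $\ell_j\in\Lambda_{e_j}$ for $1\le j\le q$. Its weight is
$$\ell_0^+(r^0)+\sum_{j=1}^q\ell_j(r^{j-1},r^j)+\ell_{q+1}^-(r^q).\tag{6}$$
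The choices are independent, so this part computes
$$c^{(1)}(w)=1+\sum_{j=1}^q\kappa_{e_j}(r^{j-1},r^j).$$

*The second part checks the syntax.* It is a complete deterministic automaton whose arcs have weight 0. Its final weights give $c^{(2)}(w)=0$ if $e_1\cdots e_q$ is a concatenation of rounds, and $c^{(2)}(w)=1$ otherwise.

*The third part evaluates the printed forms.* It has states 1, 2 and 3. State 1 is initial, and state 3 is final with weight 0.

- Every letter labels loops of weight 0 at states 1 and 3.
- A letter printing "[" leads from 1 to 2, and a letter printing "]" leads from 2 to 3, with weight 0.
- Any other letter labels a loop at state 2. Its weight is the symbol of $X$ that it prints, or 0 if it prints nothing.

So $c^{(3)}(w)$ is the largest value at $t$ of a word $v$ over $X$ such that $[v]$ is a factor of the printed word.

*Proof of Proposition 8.1.* (a) Suppose $c_t(w)<1$. Then $c^{(2)}(w)=0$, so the arcs of $w$ form a sequence of rounds. Since $c^{(1)}(w)<1$, one of these rounds has negative cost. By Lemma 8.3 it is legal, so it prints all the forms of some test $g_n$. Hence $c_t(w)\ge c^{(3)}(w)\ge g_n(t)$.

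(b) Spell the forms of $g_n$ as in Lemma 8.2, and take a legal round which prints the resulting word. The group $\mathbb Z+t_1\mathbb Z+\dots+t_m\mathbb Z$ is dense. By Lemma 8.3 and continuity, the round has negative cost for some points of $[0,1]^{\nu+1}$ with coordinates in this group.

Spell these points coordinate by coordinate, using Lemma 8.2. Use the empty word for the two points at $o$. This gives a word $w_0$. Let $w$ be a power of $w_0$ so large that $c^{(1)}(w)\le0$. Then $c^{(2)}(w)=0$ and $c^{(3)}(w)=g_n(t)$, so $c_t(w)=g_n(t)$.

It remains to bound the weight of a path labelled by a factor of $w$. In the second part this weight is 0. In the third part it is at most 3, by Lemma 8.2.

In the first part, apply (6) to the factor. Only its first and last points may differ from the corresponding points of $w$, and they lie in $[-3,3]^{\nu+1}$. These two points occur in at most four terms of (6), each bounded by a constant depending only on $\Lambda$. The other terms add up to at most a sum of consecutive costs of $w$.

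A full round of $w$ has negative cost. Within a round, the costs other than that of stop are nonnegative, and their sum is less than $r^J_0\le1$. So any sum of consecutive costs is at most 2. The resulting bound $L$ depends only on the machine. ∎

### 8.2 From an automaton to two matrices

**Proposition 8.4.** *Consider an automaton with $c_t(w)\ge0$ for all words $w$ and all $t\in[0,1]^m$, and a constant $L$. There is an integer family such that the following holds for all $t\in[0,1]^m$.*

(a) *For every pattern $W$ there is a word $w$ with $\mathsf D(W)\ge2\min(1,c_t(w))$.*

(b) *For every word $w$ which is $L$-bounded at $t$, some pattern has diameter $2c_t(w)$.*

(c) *If $\inf_wc_t(w)>0$, there is a continuum of stationary regimes with mutually singular distributions.*

*Proof.* Increase $L$ to a positive integer which bounds the absolute values of all arc weights and final weights on the cube. Set $K=6L$. We view all weights as blocks $\langle p,\varepsilon\rangle$.

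Add two states $y$ and $z$, each with a loop of weight 0 for every letter.

- The state $z$ is initial, and its final weight is the block $\langle\varepsilon,0\rangle$.
- The state $y$ is not initial, and its final weight is $\langle1,\varepsilon\rangle$.

The value of $w$ is now the block $\langle c_t(w),0\rangle$. The state $y$ does not contribute to it, and is needed only in the proof of (a).

Name the letters $0,\dots,s-1$. As in [6, §3.1], encode the letter $i$ by $b^ia$. Write $\bar w$ for the code of $w$. We build a graph whose nodes are $h$ and the pairs $(v,i)$, where $v$ is a state and $0\le i<s$. Its *regular arcs* are the following.

| Arc | Label | Weight | Condition |
|---|---|---|---|
| $h\to h$ | $b$ | $0$ | |
| $h\to(v,0)$ | $a$ | $0$ | $v$ is initial |
| $(v,i)\to(v,i+1)$ | $b$ | $0$ | $i<s-1$ |
| $(v,i)\to(v',0)$ | $a$ | $p$ | there is an arc $v\to v'$ with letter $i$ and weight $p$ |
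| $(v,s-1)\to h$ (*exit*) | $b$ | final weight of $v$ | $v$ is final |

For each ordered pair of nodes and each label, we also add an arc of weight $\langle-K,-K-1\rangle$, called a *leak*.

The matrices $A$ and $B$ have two indices for each node. The block of $A$ from one node to another is the $\oplus$-sum of the weights of the arcs labelled $a$ which join them. The matrix $B$ is defined in the same way with $b$. Each block is $\langle-K,-K-1\rangle$, or $\langle-K,0\rangle$, or $\langle p,-K-1\rangle$ with $p$ an integer form. So $(A,B)$ is an integer family, with finite entries.

Fix $t$. For a word $u$ over $\{a,b\}$, let $W(u)$ be the corresponding pattern, the first letter acting first. The block $W(u)_{hh}$ is the $\oplus$-sum of the weights of the paths from $h$ to $h$ labelled $u$.

**Proof of (a).** Let $\gamma_u$ be the minimum of 1 and of the numbers $c_t(w)$, over the finitely many $w$ such that $a\bar wb^s$ is a factor of $u$. We claim that
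$$W(u)_{hh}\in\mathcal K_{\gamma_u}.\tag{7}$$
By Lemma 3.1 this gives $\mathsf D(W(u))\ge2\gamma_u$, which proves (a).

An *excursion* is a path from $h$ to $h$ which does not visit $h$ in between. Every path from $h$ to $h$ is a concatenation of excursions, and $\mathcal K_{\gamma_u}$ is closed under sums and products. So it suffices to show that, for each factor of $u$, the total weight of the excursions with this label lies in $\mathcal K_{\gamma_u}$.

An excursion without leaks is either the loop at $h$, or has a label $a\bar wb^s$. The excursions without leaks labelled $a\bar wb^s$ have total weight $\langle c_t(w),0\rangle$. In both cases the weight lies in $\mathcal K_{\gamma_u}$.

Now consider an excursion with a leak. Every arc except the exit of $z$ has its weight in $\mathcal K_1$. So the weight of the excursion lies in $\mathcal K_1$, unless it ends with this exit. In that case its weight is $\Omega\langle\varepsilon,0\rangle$ with $\Omega\in\mathcal K_1$.

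A regular arc into a node $(z,i)$ comes from $h$ or from a node $(z,i')$. Hence the last leak of such an excursion ends at a node $(z,i)$, and the excursion stays among these nodes until its exit. Redirect this leak to $(y,i)$, and follow the same moves with $y$ in place of $z$. This gives another excursion with the same label, of weight $\Omega\langle1,\varepsilon\rangle$. The two together have weight $\Omega\langle1,0\rangle\in\mathcal K_1$. This proves (7).

**The powers of $B$.** Among the regular arcs labelled $b$, the only elementary circuit is the loop at $h$. A regular path labelled by a power of $b$ contains at most one exit. So a circuit labelled by a power of $b$, with $j\ge1$ leaks, has height at most $j(L-K)<0$.

Theorem 3.2 therefore applies to $B$, with the two indices of the node $h$. Fix $N$ such that $B^N=PQ$ and (4) holds.

**Proof of (b).** Let $w$ be $L$-bounded at $t$, and set $u=b^Na\bar wb^sb^N$. The paths without leaks from $h$ to $h$ labelled $u$ have total weight $\langle c_t(w),0\rangle$.

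Consider a regular path labelled by a factor of $u$, with arbitrary endpoints. Up to and including its first arc labelled $a$, or throughout if there is no such arc, it has at most one arc of nonzero height. After that arc it is at a node $(v,0)$. From there it follows a path of the automaton labelled by a factor of $w$, possibly followed by an exit and by loops at $h$. Its height is therefore at most $3L$.

A path labelled $u$ with $j\ge1$ leaks thus has height at most
$$3L(j+1)-6Lj\le0.$$
Its weight is dominated entrywise by $\langle c_t(w),0\rangle$. Hence $W(u)_{hh}=\langle c_t(w),0\rangle$, and (4) gives $\mathsf D(W(u))=2c_t(w)$.

**Proof of (c).** Let $\gamma_0=\min(1,\inf_wc_t(w))>0$. For $|\lambda|\le\gamma_0$, set $\xi_\lambda=(\lambda,0)'$. Every block of $\mathcal K_{\gamma_0}$ with finite entries fixes $\pi(\xi_\lambda)$. By (4) and (7),
$$\pi(QWP\xi_\lambda)=\pi(\xi_\lambda)\tag{8}$$
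whenever $W$ is a pattern or the identity.

Almost surely there is $j\ge0$ with $M(-j-1)=\dots=M(-j-N)=B$. Since $B^N=PQ$, Equation (8) shows that, for all $n\ge j+N$,
$$\pi\big(M(-1)\cdots M(-n)P\xi_\lambda\big)=\pi\big(M(-1)\cdots M(-j)P\xi_\lambda\big).$$
The left side therefore has a limit $Z_\lambda$, and this limit satisfies $Z_\lambda\circ\theta=M(0)Z_\lambda$. By (8) again, $QZ_\lambda=\pi(\xi_\lambda)$ a.s. So the distributions of the regimes $Z_\lambda$ are carried by pairwise disjoint sets. ∎

### 8.3 Proof of Theorem 5.5

Add the constant test 1 to the sequence. This changes neither $\gamma$ nor the zeros of the tests. Proposition 8.1 gives an automaton with nonnegative values and a constant $L$. Apply Proposition 8.4 to them.

By the two statements (a), every pattern satisfies $\mathsf D(W)\ge2\min(1,g_n(t))$ for some $n$. With Theorem 5.2, this gives conclusion 1.

Let $t\notin\mathbb Q^m$. By the two statements (b), each number $2g_n(t)$ with $g_n(t)\le1$ is the diameter of a pattern. This gives conclusion 2.

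Finally, Proposition 8.1(a) gives $\inf_wc_t(w)\ge\gamma(t)$, so conclusion 3 follows from Proposition 8.4(c). ∎

## References

Statement numbers refer to the arXiv versions where these are given.

[1] S. Almagor, U. Boker and O. Kupferman. What's decidable about weighted automata? In *Proc. ATVA*, LNCS 6996, 2011.

[2] F. Baccelli, G. Cohen, G.J. Olsder and J.P. Quadrat. *Synchronization and Linearity*. Wiley, 1992.

[3] G. Cohen, D. Dubois, J.P. Quadrat and M. Viot. A linear system-theoretic view of discrete-event processes and its use for performance evaluation in manufacturing. *IEEE Trans. Automatic Control*, 30:210–220, 1985.

[4] L. Daviaud, P. Guillon and G. Merlet. Comparison of max-plus automata and joint spectral radius of tropical matrices. In *Proc. MFCS*, 2017. arXiv:1612.02647.

[5] D. Gamarnik. On deciding stability of constrained homogeneous random walks and queueing systems. *Math. Oper. Res.*, 27, 2002.

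[6] S. Gaubert and R. Katz. Reachability problems for products of matrices in semirings. *Internat. J. Algebra Comput.*, 16, 2006. arXiv:math/0310028.

[7] P. Guillon, Z. Izhakian, J. Mairesse and G. Merlet. The ultimate rank of tropical matrices. *J. Algebra*, 437, 2015. arXiv:1305.4260.

[8] T. Henzinger, P. Kopke, A. Puri and P. Varaiya. What's decidable about hybrid automata? *J. Comput. System Sci.*, 57, 1998.

[9] T. Henzinger and J.-F. Raskin. Robust undecidability of timed and hybrid systems. In *Proc. HSCC*, LNCS 1790, 2000.

[10] D. Krob. The equality problem for rational series with multiplicities in the tropical semiring is undecidable. *Internat. J. Algebra Comput.*, 4, 1994.

[11] J. Mairesse. Products of irreducible random matrices in the (max,+) algebra. *Adv. Appl. Probab.*, 29, 1997. arXiv:0707.3672.

[12] G. Merlet. Memory loss property for products of random matrices in the max-plus algebra. *Math. Oper. Res.*, 35, 2010. arXiv:math/0405452.

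[13] J.S. Miller. Decidability and complexity results for timed automata and semi-linear hybrid automata. In *Proc. HSCC*, LNCS 1790, 2000.

[14] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[15] R. Soare. *Recursively Enumerable Sets and Degrees*. Springer, 1987.
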